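# Optimal Hardness of Weakly Learning Shallow Monotone Formulas from Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the uniform distribution, every monotone Boolean function can be learned to accuracy $\frac12+\Omega(\log n/\sqrt n)$ from $n+3$ statistical queries. We prove that, up to the constant, no polynomial-time Statistical Query algorithm does better, even on monotone formulas of depth 3 and size $n^{1+\epsilon}$. Feldman, Lee and Servedio had ruled out accuracy $\frac12+2^{-(\log n)^\gamma}$ for $\gamma<1/2$, using depth 4 and size $n^{o(1)}$. At that size we rule out every accuracy $\frac12+n^{-o(1)}$, using depth 3.

Our bounds extend far beyond polynomial time. For depth-4 monotone formulas of size $n^4$, even $2^{n^{\Omega(1)}}$ queries of inverse-polynomial tolerance give advantage only $O(\log n/\sqrt n)$. For every depth $d\ge3$, that many queries of tolerance $2^{-c\log^{d-1}n}$ give advantage only $\mathrm{polylog}(n)/\sqrt n$. The exponent of this tolerance is optimal up to a factor $O(\log\log n)$. The main tool is a form of hardness amplification, based on linear codes, that adds only one layer to a monotone CNF.

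## 1 Introduction

**Motivation.** Monotonicity gives a learner a small advantage for free. O'Donnell and Wimmer [15] proved that every monotone $f:\{0,1\}^n\to\{0,1\}$ agrees with one of $0,1,x_1,\dots,x_n,\mathrm{Majority}$ on a $\frac12+\Omega(\log n/\sqrt n)$ fraction of inputs. Blum, Burch and Langford [3] had shown that this is the limit of efficient learning for the class of all monotone functions. Their argument is information-theoretic, and it needs targets whose size grows with the learner's budget. One might therefore hope to do much better when the target is a small formula of small depth. We show that in the Statistical Query model this hope fails already at depth 3 and nearly linear size. The distribution is uniform throughout.

**Statistical Query learning.** In Kearns' *Statistical Query (SQ)* model [11], the learner sees no examples. It names a bounded function of a labeled example and is told its expectation to within a tolerance $\tau$. We call a learner a *$(Q,\tau)$-algorithm* if it makes at most $Q$ queries, each of tolerance at least $\tau$. Its *advantage* is its accuracy minus $\frac12$. A polynomial-time SQ learner is in particular a $(\mathrm{poly}(n),1/\mathrm{poly}(n))$-algorithm. Lower bounds in this model need no complexity assumptions.

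**Background on hardness results for monotone formulas.** The first SQ lower bounds for shallow monotone formulas are due to Feldman, Lee and Servedio [8]. They placed parities on the middle layer of a small cube, obtaining depth-3 monotone formulas of size $n^{o(1)}$ that cannot be learned in polynomial time to some accuracy $1-1/\mathrm{polylog}(n)$. They then adapted O'Donnell's hardness amplification [14] to prove their main theorem: depth-4 monotone formulas of size $n^{o(1)}$ cannot be learned in polynomial time with advantage $2^{-(\log n)^\gamma}$, for any $\gamma<1/2$. Recently Foroughmand-Araabi and Goliaei [10] reached depth 2, proving a superpolynomial SQ lower bound for learning monotone DNF to accuracy $0.99$.

**Our Results: Optimal Hardness of Weak Learning.** Our main result is Theorem 5.1. Fix $d\ge3$ and $\epsilon>0$, and let $c>0$ be a small enough constant. For $\log n\le q\le c\log^{d-1}n$ and $1\le a\le n^c$, an $(n^a,2^{-q})$-algorithm for depth-$d$ monotone formulas of size $n^{1+\epsilon}$ has advantage at most
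$$O\!\left(\frac{q+\log n\cdot\log a}{\sqrt n}\right).$$
For $d\ge4$ and size $n^4$, the term $\log n\cdot\log a$ can be dropped (Theorem 5.4). These bounds have four consequences.

1. *Optimal accuracy at depth 3.* For depth-3 monotone formulas of size $n^{1+\epsilon}$, the best advantage of a polynomial-time SQ algorithm is $\Theta(\log n/\sqrt n)$.

2. *Optimal exponent in terms of size.* For depth 3 and size $s$, where $2^{\omega(\sqrt{\log n})}\le s\le n$, that advantage is $s^{-1/2+o(1)}$. Thus the main theorem of [8] holds with depth 3 in place of 4, and with any advantage $n^{-o(1)}$ in place of $2^{-(\log n)^\gamma}$.

3. *Exponentially many queries.* At inverse-polynomial tolerance, $2^{n^{\Omega(1)}}$ queries give advantage only $O(\log^2n/\sqrt n)$ at depth 3, and only $O(\log n/\sqrt n)$ at depth 4. No such bound holds at depth 2 (Proposition 6.2).

4. *A nearly tight tradeoff at every depth $d\ge3$.* Suppose the query budget is a sufficiently large quasipolynomial. Throughout the above range of $q$, the best advantage at tolerance $2^{-q}$ is $q/\sqrt n$, up to factors polynomial in $\log\log n$. At $q=O(\log^{d-1}n\log\log n)$ it becomes constant (Theorem 6.1).

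The proofs use random formulas whose bottom gates carry secret labels from a finite field. We first build *selectors*, which use the input to choose some labels and add them. We then test the outputs of many selectors against every word of a small linear code. This test reveals nothing about any few of the selectors. It rarely accepts, and it is mostly the secret labels that determine where it accepts. An OR of many such tests is therefore nearly balanced and nearly unpredictable.

**Relation to previous work.** The closest results are [8] and [10]. The theorem of [10] has smaller depth than ours, but it concerns accuracy $0.99$, and its class can be learned with quasipolynomial resources. We do not determine the optimal advantage at depth 2. Dachman-Soled *et al.* [5] obtained hardness at advantage close to $1/\sqrt n$ for polynomial-size circuits computing monotone functions. That result applies to all efficient learners, but it uses cryptographic assumptions and circuits that are not of constant depth.

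Several of our ingredients have precedents.

- Placing an arbitrary function on an antichain is the slice-function idea used in [8].
- Our lowest selectors are tribes [2] used for addressing. Monotone DNFs play this role in testing lower bounds [1], and Daniely and Vardi [6] use uniform bits to index a secret string.
- The recursion in Section 3 is modeled on Sipser's functions [16].
- Hiding secret labels behind constraints with uniform low-order marginals underlies the SQ bounds of Feldman, Perkins and Vempala for planted satisfiability [9].
- The final OR follows the random DNFs of [3], with each term replaced by a coded test.

**Organization.** Section 2 defines the model and gives a criterion for lower bounds. Section 3 constructs selectors, and Section 4 proves the amplification theorem. Section 5 combines the two to prove the main results. Section 6 gives the upper bounds.

## 2 The Statistical Query Model and a Moment Criterion

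Logarithms are to base 2, and $n$ is always sufficiently large. We write $\langle f,g\rangle=\mathbf E_x[f(x)g(x)]$ and $\|f\|_1=\mathbf E_x|f(x)|$. A monotone formula has AND and OR gates of unbounded fan-in and no negations. Its size is its number of leaves. Stated sizes and depths are upper bounds.

A query is a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. At tolerance $\tau$, the oracle may return any value within $\tau$ of $\mathbf E_x[\psi(x,f(x))]$. Algorithms may be adaptive, randomized and computationally unbounded.

A hypothesis is a function $H:\{0,1\}^n\to[0,1]$, which gives the probability of predicting 1. Its advantage on $f$ is $\langle 2H-1,f-\frac12\rangle$. An algorithm *learns a class with advantage $\Delta$* if, for every target in the class and every valid oracle, its hypothesis has advantage at least $\Delta$ with probability at least $2/3$.

The next lemma is a higher-moment form of the usual argument in which queries are answered from a fixed reference function [4, 7, 17].

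**Lemma 2.1** *Let $f$ be a random member of a class $\mathcal F$, and let $g(x)=\mathbf E_f[f(x)]$. Let $j\ge2$ be an integer. Suppose that every $\phi:\{0,1\}^n\to[-1,1]$ satisfies*
$$\mathbf E_f\big[\langle f-g,\phi\rangle^{2j}\big]\le2\left(\frac{\tau^2}{4n}\right)^j.$$
*Then no $(n^{j-1},\tau)$-algorithm learns $\mathcal F$ with advantage $\|g-\frac12\|_1+\tau$.*

**Proof:** By Markov's inequality, each fixed $\phi$ satisfies $|\langle f-g,\phi\rangle|\le\tau/2$ except with probability $2n^{-j}$.

Write a query as $\psi(x,y)=\psi(x,0)+2y\phi(x)$, where $|\phi|\le1$. Call $\mathbf E[\psi(x,0)]+2\langle g,\phi\rangle$ its *reference answer*. Consider an oracle that gives the reference answer whenever it is valid.

Fix the algorithm's coins and run it on reference answers. We may assume that it keeps to its budget and outputs a hypothesis whatever answers it receives. This run produces at most $n^{j-1}$ functions $\phi$ and a hypothesis $H$, none of which depends on $f$.

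Except with probability $4/n$, the bound $\tau/2$ holds for all these functions and for $2H-1$. In that case every reference answer is valid, so the real run also outputs $H$. Its advantage is
$$\langle2H-1,g-\tfrac12\rangle+\langle2H-1,f-g\rangle\le\|g-\tfrac12\|_1+\tau/2.$$
Averaging over the coins, there is a target on which the algorithm succeeds with probability at most $4/n$. □

## 3 Selectors Computed by Shallow Monotone Formulas

Let $\mathbb F$ be a field of size $\ell$, whose elements we call *colors*. The set of *states* is
$$\mathcal S=\{\mathsf{quiet}\}\cup\mathbb F\cup\{\mathsf{jam}\}.$$
It is partially ordered by $\mathsf{quiet}<\xi<\mathsf{jam}$ for each color $\xi$, with distinct colors incomparable. A state in $\mathbb F$ is called *live*. The *status* of a state records only whether it is quiet, live or jammed.

We use two operations on tuples of states.

- The *merge* of a tuple is quiet if all entries are quiet. It is the color $\xi$ if one entry is $\xi$ and the others are quiet. Otherwise it is jammed.
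- The *$\theta$-sum* of a tuple is quiet if some entry is jammed or more than $\theta$ entries are live. Otherwise, it is the sum of the live entries if there are exactly $\theta$ of them, and it is jammed if there are fewer.

Raising one entry at a time shows that the merge is order-preserving and the $\theta$-sum is order-reversing.

**Definition 3.1** Fix a bit $b$, a power of two $\kappa\le1/16$, and positive integers $m,\theta$ with $R:=\kappa2^m\ge2$. Put $w=16\theta/\kappa^2$.

A *block* $B$ consists of $m$ variables and a *label* $\sigma_B\in\mathbb F$. Its state is $\sigma_B$ if all its variables equal $b$, and is quiet otherwise. A *selector of height 1* is the merge of $R$ blocks.

For $h\ge2$, a *cell of height $h$* is the $\theta$-sum of $w$ selectors of height $h-1$. A *selector of height $h$* is the merge of $R_h=\lfloor\kappa/u_h\rfloor$ such cells, where $u_h$ is the probability that a cell is live on a uniform input.

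All blocks have disjoint variables and separate labels.

Lemma 3.3 will show that $R_h$ is a positive integer. The following fact is immediate by induction on $h$.

**Fact 3.2** *Statuses do not depend on the labels. If a selector of height $h$ is live, its color is the sum of the labels of exactly $L:=\theta^{h-1}$ blocks, which we call its* support. *These are the unique live blocks of $L$ distinct live selectors of height 1. The statuses of the height-1 selectors determine whether the selector is live and, if so, which $L$ of them contribute.*

### 3.1 The distribution of a selector's status

Let $\alpha_h(p),\beta_h(p),\zeta_h(p)$ be the probabilities that a selector of height $h$ is quiet, live and jammed, when its variables are independently 1 with probability $p$. We omit $p$ when $p=\frac12$. Write $X\approx_\eta Y$ for $e^{-\eta}Y\le X\le e^\eta Y$.

**Lemma 3.3** *For all $h\ge1$ we have $\alpha_h\ge\frac12$, $\kappa/4\le\beta_h\le\kappa$ and $\zeta_h\le8\kappa\beta_h$. For $h\ge2$ we have $1\le R_h\le(4/\kappa)^w$.*

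*Let $\eta_h=8m(2w)^{h-1}|p-\frac12|$. If $\eta_h\le1$, then $\alpha_h(p)\approx_{\eta_h}\alpha_h$ and $\beta_h(p)\approx_{\eta_h}\beta_h$. If $\eta_1\le1$, then also $\zeta_1(p)\approx_{\eta_1}\zeta_1$.*

**Proof:** Consider first a merge of $N$ independent states, each live with probability $u$ and jammed with probability $v$, where
$$\kappa/2\le Nu\le\kappa,\qquad v\le\kappa u.\tag{1}$$
The merge is quiet with probability $\alpha=(1-u-v)^N\ge1-2\kappa\ge\frac12$. It is live with probability $\beta=Nu(1-u-v)^{N-1}\in[\kappa/4,\kappa]$. It is jammed with probability at most $Nv+(Nu)^2/2\le2\kappa^2\le8\kappa\beta$.

Now replace $u,v$ by $u'\approx_\eta u$ and $v'\approx_\eta v$, where $\eta\le1$. Both $u+v$ and $u'+v'$ are at most $\frac12$, and they differ by at most $2\eta(u+v)$. Hence
$$N\,|\ln(1-u'-v')-\ln(1-u-v)|\le4\eta N(u+v)\le8\kappa\eta\le\eta.$$
The new probabilities therefore satisfy
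$$\alpha'\approx_{2\eta}\alpha,\qquad\beta'\approx_{2\eta}\beta.\tag{2}$$

At height 1, condition (1) holds with $N=R$, $u=2^{-m}$ and $v=0$. Passing to bias $p$ gives $u'\approx_{\eta_1/2}u$, so (2) applies. As a function of $u$, the jam probability $\zeta$ satisfies
$$0\le u\,\frac{d\zeta}{du}=R(R-1)u^2(1-u)^{R-2}\le2\zeta.$$
Integrating gives $\zeta_1(p)\approx_{\eta_1}\zeta_1$.

At height $h\ge2$, put $T_i=\binom wi\beta_{h-1}^i\alpha_{h-1}^{w-i}$. A cell is live with probability $u=T_\theta\ge(\kappa/4)^w$, and it is jammed with probability $v=\sum_{i<\theta}T_i$. For $1\le i\le\theta+1$,
$$\frac{T_{i-1}}{T_i}=\frac{i\,\alpha_{h-1}}{(w-i+1)\beta_{h-1}}\le\frac{8i}{w\kappa}=\frac{i\kappa}{2\theta}.$$
Summing a geometric series gives $v\le\kappa u$. Taking $i=\theta+1$ gives $u\le\kappa T_{\theta+1}\le\kappa$. This proves the bounds on $R_h$, and shows that (1) holds with $N=R_h$.

By induction, passing to bias $p$ changes each $T_i$ by a factor within $e^{\pm w\eta_{h-1}}$. Since $\eta_h=2w\eta_{h-1}$, equation (2) completes the proof. □

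### 3.2 The small-depth construction

A *$b$-literal* is the literal that is true when its variable equals $b$. A set of states is an *up-set* if it is closed upward, and a *down-set* if it is closed downward. Define
$$S_1=2mR^2,\qquad S_h=2wR_h^2(\ell+2)^{2w}S_{h-1}.$$
A selector of height $h$ has at most $S_h$ variables. When $h,\kappa,\ell$ are constants, Lemma 3.3 gives
$$S_h=2^{O(m+\theta)}.\tag{3}$$

**Lemma 3.4** *Fix the labels of a selector of height $h$, and let $U$ be an up-set. The event that the selector's state lies in $U$ has a formula of size $S_h$ and depth $h+1$, with an OR on top. Its leaves are all $b$-literals if $h$ is odd, and all $(1-b)$-literals if $h$ is even.*

*For a down-set the same holds, with an AND on top and the opposite literals.*

**Proof:** The second statement follows from the first by De Morgan's laws. For the first, we may assume $\mathsf{quiet}\notin U$, since otherwise the event always holds.

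A merge lies in $U$ if and only if the merge of some one or two of its entries does. One direction holds because the merge is order-preserving. For the other, a live merge comes from one entry, and a jammed merge has a jammed entry or two live ones.

For $h=1$, take each set of one or two blocks whose merge would lie in $U$ if they were all live. Form the AND of their $b$-literals, and take the OR of these at most $R^2$ terms.

For $h\ge2$, take each set of one or two cells. Take also each assignment $(s_i)$ of states to their at most $2w$ children that puts the merge of these cells in $U$. Form the conjunction
$$\bigwedge_i\,[\text{child }i\text{ has state}\le s_i].$$
Because the $\theta$-sum is order-reversing, this conjunction implies that the selector's state is in $U$. Conversely, if the state is in $U$, then the conjunction for the actual states of suitable children holds. So the event is the OR of at most $R_h^2(\ell+2)^{2w}$ conjunctions.

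Each bracket is a down-set event at height $h-1$. By induction it has a depth-$h$ formula with an AND on top and the required literals. Collapsing the two adjacent layers of ANDs gives depth $h+1$ and size $S_h$. □

## 4 Hardness Amplification from Linear Codes

In this section we combine selectors into a function that is hard even to weakly learn. We use Lemma 2.1, so there are two things to prove. The random target should be hard to distinguish from its mean, and the mean should be close to $\frac12$.

**Notation and Terminology.** A linear code $\mathcal C\subseteq\mathbb F^K$ is *$t$-uniform* if every $t$ coordinates of a random codeword are uniformly distributed on $\mathbb F^t$. We need the Gilbert–Varshamov bound [19] in the following form.

**Fact 4.1** *For $1\le t\le K$ there is a $t$-uniform code with $|\mathcal C|\le\binom K{t-1}\ell^t\le\min\{2^K,(eK/t)^t\}\,\ell^t$.*

**Proof:** Let $N$ be least with $\ell^N>\binom K{t-1}\ell^{t-1}$. Choose $K$ vectors in $\mathbb F^N$ one at a time, each outside the span of any $t-1$ or fewer earlier ones. Every $t$ of them are linearly independent. Use them as the columns of a generator matrix. □

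For $U\subseteq\mathcal S$ and $\xi\in\mathbb F$, let $U+\xi$ be obtained by adding $\xi$ to each color in $U$, leaving $\mathsf{quiet}$ and $\mathsf{jam}$ unchanged.

Take $K$ selectors with the same parameters, on disjoint sets of variables. Let $k$ be the total number of variables. For an input $y\in\{0,1\}^k$ and labels $\sigma$, let $s_1,\dots,s_K$ be the states of the selectors. A set $U\subseteq\mathcal S$ and a $t$-uniform code $\mathcal C$ define the *gadget*
$$G_\sigma(y)=\bigvee_{\mathbf v\in\mathcal C}\ \bigwedge_{i=1}^K\,[s_i\in U+v_i].$$

From now on all labels are independent and uniform. Put $P(y)=\mathbf E_\sigma[G_\sigma(y)]$. Let $\mu(p)$ be the mean of $P$ at bias $p$, and let $\mu=\mu(\frac12)$.

For fixed $y$, the colors of the live selectors are independent and uniform. Hence $P(y)$ depends only on the $K$ statuses. Let $z$ be the probability over the labels that a given selector's state lies in $U$, viewed as a function of that selector's input. Replacing $U$ by $U+\xi$ does not change $z$.

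Considering one codeword, and then a union bound over all codewords, shows that $\prod_iz_i\le P\le|\mathcal C|\prod_iz_i$. Therefore
$$\mu\ge\mathbf E[z]^K,\qquad\mathbf E[P^2]\le|\mathcal C|^2\,\mathbf E[z^2]^K.\tag{4}$$

For a map $\pi:[k]\to[n]$, write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(k)})$.

**Theorem 4.2** *There is an absolute constant $C_0$ with the following property. Let $j\ge2$ be an integer, let $q\ge\log n$, and let $1\le D\le n^{1/4}$. Suppose that a gadget on $k\le n^{1/4}$ variables satisfies:*

*(i) $\mu\ge n^{-4}$ and $\mathbf E[P^2]\le\mu/n$;*

*(ii) $\mu(p)\le e^{D|p-1/2|}\mu$ whenever $D|p-\frac12|\le1$;*

*(iii) $2^{KL}(2j/R)^{tL/2}\le2^{-8q}$.*

*Then there are $M\le1/\mu$ injections $\pi_1,\dots,\pi_M:[k]\to[n]$ such that no $(n^{j-1},2^{-q})$-algorithm learns the class of functions*
$$f(x)=\bigvee_{r=1}^MG_{\sigma^r}(x_{\pi_r})\tag{5}$$
*with advantage $C_0D/\sqrt n$. Here $\sigma^1,\dots,\sigma^M$ range over all labelings.*

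We prove the theorem in the rest of this section. By (i), $\mu^2\le\mathbf E[P^2]\le\mu/n$, so $\mu\le1/n$. Set $M=\lceil(\ln2)/\mu\rceil$, which is at most $1/\mu$. Choose $\sigma^1,\dots,\sigma^M$ independently. The mean of $f$ is then
$$g(x)=1-\prod_{r=1}^M\big(1-P(x_{\pi_r})\big).$$

### 4.1 The target is hard to distinguish from its mean

Fix any injections $\pi_1,\dots,\pi_M$. Let $A_r(x)$ be the union of the supports of those of the $K$ selectors that are live on $x_{\pi_r}$. The value $f(x)$ depends only on the labels $\sigma^r_B$ with $B\in A_r(x)$.

Given inputs $x^1,\dots,x^{2j}$, call an index $\nu$ *free* if
$$\Big|A_r(x^\nu)\cap\bigcup_{\nu'\ne\nu}A_r(x^{\nu'})\Big|\le tL\qquad\text{for every }r\in[M].$$

**Lemma 4.3** *If some index is free, then $\mathbf E_f\big[\prod_{\nu=1}^{2j}(f(x^\nu)-g(x^\nu))\big]=0$.*

**Proof:** Let $\nu$ be free. For every $r$, condition on the labels $\sigma^r_B$ with $B\in\bigcup_{\nu'\neq\nu}A_r(x^{\nu'})$. This fixes every factor except the $\nu$th.

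Consider copy $r$ of the gadget on input $x^\nu$. Its live selectors have disjoint supports of size $L$. So at most $t$ of them have all the labels in their support fixed. The colors of the other live selectors remain independent and uniform.

Now choose an independent random $\mathbf v\in\mathcal C$, and add $v_i$ to the color of each live selector $i$. Since $\mathcal C$ is linear, this only permutes the terms of the OR that defines the gadget. The gadget's value is unchanged.

On the other hand, the vector of live colors is now exactly uniform. Indeed, the at most $t$ fixed colors have become jointly uniform, by $t$-uniformity. The other colors are independent and uniform for every value of $\mathbf v$.

Thus copy $r$ accepts with conditional probability exactly $P(x^\nu_{\pi_r})$. The copies are conditionally independent, so the conditional mean of $f(x^\nu)$ is $g(x^\nu)$. □

**Lemma 4.4** *Let $\rho=M\,2^{KL}(2j/R)^{tL/2}$. For every $\phi:\{0,1\}^n\to[-1,1]$,*
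$$\mathbf E_f\big[\langle f-g,\phi\rangle^{2j}\big]\le2(4\rho)^j.$$

**Proof:** Let $x^1,\dots,x^{2j}$ be independent and uniform. The left side equals
$$\mathbf E_{x^1,\dots,x^{2j}}\Big[\prod_\nu\phi(x^\nu)\cdot\mathbf E_f\prod_\nu\big(f(x^\nu)-g(x^\nu)\big)\Big].$$
By Lemma 4.3, this is at most the probability that no index is free.

Call $\nu$ *left-heavy* if, for some $r$, at least $tL/2$ blocks of $A_r(x^\nu)$ lie in $\bigcup_{\nu'<\nu}A_r(x^{\nu'})$. Define *right-heavy* in the same way with $\nu'>\nu$. An index that is not free is left-heavy or right-heavy. So if no index is free, there are $j$ left-heavy indices or $j$ right-heavy ones.

Fix $x^1,\dots,x^{\nu-1}$ and $r$. Since $\pi_r$ is injective, $x^\nu_{\pi_r}$ is uniform on $\{0,1\}^k$. Condition on the statuses that it gives to all height-1 selectors. By Fact 3.2, this determines the at most $KL$ height-1 selectors that contribute to $A_r(x^\nu)$.

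In each of these selectors, the live block is uniform among the $R$ blocks, independently of the others. Each earlier input uses at most one block of any height-1 selector in copy $r$. So each live block has been used earlier with probability at most $2j/R$, which is less than 1 by (iii).

Take a union bound over $r$ and over sets of $\lceil tL/2\rceil$ contributing selectors. It shows that $\nu$ is left-heavy with probability at most $\rho$, whatever the earlier inputs are.

Whether $\nu$ is left-heavy depends only on $x^1,\dots,x^\nu$. Hence any given $j$ indices are all left-heavy with probability at most $\rho^j$. By symmetry the same holds for right-heavy indices. The total probability is at most $2\binom{2j}j\rho^j\le2(4\rho)^j$. □

### 4.2 The mean is close to one half

**Lemma 4.5** *For independent uniformly random injections $\pi_1,\dots,\pi_M$, the expectation of $\|g-\frac12\|_1$ is $O(D/\sqrt n)$.*

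**Proof:** Write $P_r=P(x_{\pi_r})$ and $Z=\sum_rP_r$. Let $\bar P(x)=\mathbf E_\pi[P(x_\pi)]$, where $\pi$ is a random injection. We have $|\prod_r(1-P_r)-e^{-Z}|\le\sum_rP_r^2$ and $|e^{-Z}-\frac12|\le|Z-\ln2|$. Also $|M\mu-\ln2|\le\mu\le1/n$. Therefore
$$|g-\tfrac12|\le\sum_rP_r^2+|Z-M\bar P|+M|\bar P-\mu|+\frac1n.\tag{6}$$

We take expectations over $x$ and the injections. By (i), the first term contributes $M\,\mathbf E[P^2]\le1/n$. For fixed $x$, the $P_r$ are independent with mean $\bar P(x)$. So the second term contributes at most $(M\,\mathbf E[P^2])^{1/2}\le1/\sqrt n$.

For the third term, let $p_x$ be the fraction of ones in $x$, and let $\delta_x=|p_x-\frac12|$. If $\pi$ is a uniformly random *map* $[k]\to[n]$, then $x_\pi$ has independent bits of bias $p_x$. Such a map is injective with probability at least $1-k^2/(2n)$. Since $P\ge0$, it follows that
$$\bar P(x)\le(1+k^2/n)\,\mu(p_x).$$
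If $D\delta_x\le1$, condition (ii) now gives
$$\bar P(x)-\mu\le\mu\,(k^2/n+4D\delta_x).$$
We have $\mathbf E[\delta_x]\le1/(2\sqrt n)$. By Hoeffding's inequality, $\Pr[D\delta_x>1]\le2e^{-2\sqrt n}$. Finally, $\mathbf E_x[\bar P]=\mu$, so
$$M\,\mathbf E|\bar P-\mu|=2M\,\mathbf E\big[\max\{\bar P-\mu,0\}\big]\le\frac{2+4D}{\sqrt n}+4n^4e^{-2\sqrt n}.$$
Substituting these bounds into (6) proves the lemma. □

**Proof of Theorem 4.2:** By Lemma 4.5, we can fix injections with $\|g-\frac12\|_1=O(D/\sqrt n)$. Let $\tau=2^{-q}\le1/n$. By (i) and (iii),
$$4\rho\le4n^4\tau^8\le\tau^2/(4n).$$
So Lemma 4.4 supplies the hypothesis of Lemma 2.1, and the theorem follows. □

## 5 Amplified Hardness for SQ Learning of Shallow Monotone Formulas

We apply Theorem 4.2 twice. Both times, $\ell\ge2$ is a power of two and $\kappa=1/(8\ell^2)$. Writing $\beta=\beta_h$ and $\zeta=\zeta_h$, Lemma 3.3 gives
$$\kappa/4\le\beta\le\kappa,\qquad\zeta\le\beta/\ell^2.\tag{7}$$

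### 5.1 Formulas of nearly linear size

**Theorem 5.1** *For every integer $d\ge3$ and every $\epsilon>0$, there are $c,C>0$ such that the following holds for all sufficiently large $n$. Let $\log n\le q\le c\log^{d-1}n$ and $1\le a\le n^c$. Then no $(n^a,2^{-q})$-algorithm learns monotone formulas of depth $d$ and size $n^{1+\epsilon}$ with advantage*
$$C\cdot\frac{q+\log n\cdot\log a}{\sqrt n}.$$

**Proof:** We may assume $\epsilon\le\frac12$. Implicit constants depend only on $d$ and $\epsilon$. Put $j=\lceil a\rceil+1$. Fix a power of two $\ell\ge5+16/\epsilon$, and a positive integer $\lambda$ with
$$\ln(e\lambda\ell)\le\lambda\kappa/(4\ell^2).$$
We use the down-set
$$U=\{\mathsf{quiet}\}\cup(\mathbb F\setminus\{0\}).$$
We first choose the code for arbitrary selector parameters $h,m,\theta$, and then choose those parameters.

*The code, and condition (i).* Put $K=\lambda t$ and $Y=K\beta/\ell$, where $t$ is the least integer for which
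$$Y(1-5/\ell)\ge\ln n.$$
By (7), $c_1\log n\le t=O(\log n)$, for a constant $c_1>0$ that does not depend on $h,m,\theta$. Fact 4.1 gives a $t$-uniform code with
$$|\mathcal C|\le(e\lambda\ell)^t\le e^{Y/\ell}.$$

The value of $z$ on a quiet, live or jammed selector is $1$, $1-1/\ell$ or $0$, respectively. Using (7) and the inequality $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$, we get
$$\mathbf E[z]=1-\zeta-\frac\beta\ell\ge e^{-(\beta/\ell)(1+2/\ell)},\qquad
\mathbf E[z^2]\le1-\frac\beta\ell\Big(2-\frac1\ell\Big)\le e^{-(\beta/\ell)(2-1/\ell)}.$$
By (4), it follows that $\mathbf E[P^2]/\mu\le e^{-Y(1-5/\ell)}\le1/n$. By the minimality of $t$, we also have
$$\frac{|\mathcal C|}\mu\le e^{Y(1+3/\ell)}=O\big(n^{(\ell+3)/(\ell-5)}\big)=O(n^{1+\epsilon/2}).\tag{8}$$
This proves (i).

*The selectors, and condition (iii).* Put
$$m_0=\lceil2\log(2j\cdot4^\lambda/\kappa)\rceil,\qquad W=\frac{32q}{c_1\log n}.$$
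If $m\ge m_0$, then $2j/R\le4^{-\lambda}2^{-m/2}$. The left side of (iii) is then at most $2^{-mtL/4}$. So (iii) holds whenever $m\ge m_0$ and $mL\ge W$.

By (3), there is a constant $c_2>0$ such that $S_h\le n^{\epsilon/4}$ whenever $h\le d-2$ and $m,\theta\le m_1:=\lfloor c_2\log n\rfloor$. If $c$ is small enough, then $m_0\le m_1$ and $W\le m_1^{d-2}$. There are two cases.

- If $W\le m_1$, take $h=\theta=1$ and $m=\max\{m_0,\lceil W\rceil\}$.
- If $W>m_1$, then $d\ge4$. Take $h=d-2$, $m=m_1$ and $\theta=\lceil(W/m_1)^{1/(d-3)}\rceil$.

In both cases $m_0\le m\le m_1$, $\theta\le m_1$, and $W\le mL=O(m_0+W)$. Thus (iii) holds. Moreover $k\le KS_h\le n^{1/4}$.

*Condition (ii).* The function $P$ depends only on the statuses, and it vanishes if any of the $K$ selectors is jammed. So $\mu(p)$ is a nonnegative linear combination of the products $\alpha_h(p)^{K-i}\beta_h(p)^i$, with coefficients that do not depend on $p$. By Lemma 3.3, (ii) holds with
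$$D=8mK(2w)^{h-1}=O(KmL)=O(q+\log n\cdot\log a).$$
This is polylogarithmic in $n$, so $D\le n^{1/4}$.

*The formula.* Each $U+v_i$ is a down-set. Take $b=0$ if $h$ is odd and $b=1$ if $h$ is even. By Lemma 3.4, each event $[s_i\in U+v_i]$ then has a monotone formula of depth $h+1$ with an AND on top.

That AND collapses with the AND over $i$ in the gadget. The OR over codewords collapses with the OR in (5). Hence every function in (5) has a monotone formula of depth $h+2\le d$. By (8), its size is at most
$$M|\mathcal C|KS_h=O(n^{1+3\epsilon/4}\log n)\le n^{1+\epsilon}.$$
Theorem 4.2 completes the proof. □

Taking $d=3$, $a=O(1)$ and $q=O(\log n)$, we match the algorithm of [15].

**Corollary 5.2** *For every $\epsilon>0$, any polynomial-time SQ algorithm for depth-3 monotone formulas of size $n^{1+\epsilon}$ has advantage $O(\log n/\sqrt n)$. The implicit constant depends only on $\epsilon$ and the polynomial.*

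Padding gives the strengthened form of the main theorem of [8].

**Corollary 5.3** *Fix $\epsilon>0$, and let $s=s(n)\le n$ satisfy $\log s=\omega(\sqrt{\log n})$. No polynomial-time SQ algorithm learns depth-3 monotone formulas of size $s$ with advantage $s^{-1/2+\epsilon}$.*

*In particular, for every $\Delta=n^{-o(1)}$, depth-3 monotone formulas of some size $n^{o(1)}$ cannot be SQ-learned with advantage $\Delta$ in polynomial time.*

**Proof:** Consider an $(n^A,n^{-A})$-algorithm, where $A\ge1$ is constant. Restrict to targets on the first $N=\lfloor s^{1/(1+\epsilon)}\rfloor$ variables. Averaging the queries and the hypothesis over the other variables gives an $N$-variable algorithm with the same resources and advantage.

Apply Theorem 5.1 on $N$ variables, with $d=3$, $q=A\log n$ and $a=A\log n/\log N$. This is allowed because $\log n=o(\log^2N)$. The advantage is at most $\mathrm{polylog}(N)/\sqrt N$, which is less than $s^{-1/2+\epsilon}$.

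For the last claim, take $\epsilon=\frac14$ and $s=\lceil\max\{\Delta^{-4},2^{(\log n)^{2/3}}\}\rceil$. □

The exponent $\frac12$ cannot be improved. The influences of a monotone function are its degree-one Fourier coefficients, so a learner can estimate each to within $n^{-2}$. Keep the variables whose estimates exceed $n^{-2}$. They are all relevant, so there are at most $s$ of them. The others have total influence at most $2/n$, so some way of fixing them changes the target on an $O(1/n)$ fraction of inputs. Applying [15] to the kept variables gives advantage $\Omega(1/\sqrt s)$.

### 5.2 Optimal accuracy against exponentially many queries

To resist $2^{n^{\Omega(1)}}$ queries, the preceding proof uses $\Theta(\log n)$ selectors with blocks of width $\Theta(\log n)$. This makes $D$ of order at least $\log^2n$. With one more layer, we can use fewer selectors over a larger field.

**Theorem 5.4** *For every integer $d\ge4$, there are $c,C>0$ such that the following holds for all sufficiently large $n$. Let $\log n\le q\le c\log^{d-1}n$. Then no $(2^{n^c},2^{-q})$-algorithm learns monotone formulas of depth $d$ and size $n^4$ with advantage $Cq/\sqrt n$.*

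**Proof:** Put $t=\lceil400q/\log n\rceil$ and $K=100t$. If $2^K>n^{0.01}$, then $q=\Omega(\log^2n)$, and the claim follows from Theorem 5.1 with $\epsilon=1$ and $a=n^c$. So assume $2^K\le n^{0.01}$.

Let $\ell$ be the least power of two with $\ell^K\ge n^{1.1}$. Then $\ell^K\le n^{1.11}$. Fact 4.1 gives a $t$-uniform code with $|\mathcal C|\le2^K\ell^t\le n^{0.03}$.

Use selectors of height 1 with $b=1$. Let $R$ be the power of two in $[n^{0.1},2n^{0.1})$. Then $m=\log(R/\kappa)=O(\log n)$ and $k=KRm\le n^{1/4}$. Take the up-set $U=\{0,\mathsf{jam}\}$.

Now $z$ is $0$, $1/\ell$ or $1$ on a quiet, live or jammed selector, respectively. By (7),
$$\mathbf E[z]\ge\frac\beta\ell\ge\frac1{32\ell^3},\qquad\mathbf E[z^2]\le\frac{2\beta}{\ell^2}.$$
By (4),
$$\mu\ge n^{-3.38},\qquad\frac{\mathbf E[P^2]}\mu\le|\mathcal C|^2(2/\ell)^K\le n^{-1.03}.$$
This proves (i).

At height 1, Lemma 3.3 controls the probabilities of all three statuses. So (ii) holds with $D=8mK=O(q)$.

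Let $j=\lceil n^{0.04}\rceil+1$. Then $2j/R\le n^{-0.05}$, and the left side of (iii) is at most
$$n^{0.01}n^{-t/40}\le n^{0.01}2^{-10q}\le2^{-8q}.$$

By Lemma 3.4, each event $[s_i\in U+v_i]$ is a monotone DNF of size $2mR^2$. The functions in (5) are therefore monotone formulas of depth 4, of size at most
$$M|\mathcal C|K\cdot2mR^2\le n^{3.61+o(1)}\le n^4.$$
Theorem 4.2 gives the result, provided $c\le0.04$. □

## 6 Nearly Matching Upper Bounds

We now show that the dependence on the tolerance in Section 5 is close to best possible. Write $F=2f-1$, and expand $F$ in the characters $\prod_{i\in S}(2x_i-1)$. Its total influence is $\mathrm{Inf}(F)=\sum_S|S|\hat F(S)^2$. For monotone $f$ this equals $\sum_i\hat F(\{i\})$. We use two known results.

- **Tal [18].** Suppose $f$ has a circuit of constant depth $d$ and polynomial size. Then there is $B=O(\log^{d-1}n)$, depending only on $d$ and the size bound, such that for every $i\ge1$,
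$$\sum_{|S|\ge i}\hat F(S)^2\le2\cdot2^{-i/B},\qquad\sum_{|S|=i}|\hat F(S)|\le B^i.$$

- **Kelman, Kindler, Lifshitz, Minzer and Safra [12, Theorem 1.2].** For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $F$ be a nonconstant Boolean function, and let $J=\mathrm{Inf}(F)/\mathbf{Var}[F]$. Then the Fourier coefficients of magnitude at most $2^{-C_\eta J\log(1+J)}$ have total squared weight at most $\eta$.

**Theorem 6.1** *Fix $d$ and a polynomial size bound. For $2\le I\le n^{1/4}$, monotone formulas of depth $d$ and that size can be learned with advantage $\Omega(I/\sqrt{n\log\log n})$, using $n^{O(I)}$ queries of tolerance $\min\{1/n,2^{-O(I\log I)}\}$. For some $I=O(\log^{d-1}n)$, the accuracy is at least $0.9$.*

**Proof:** The algorithm forms two hypotheses. It estimates their accuracies to within $1/n$ and outputs the one with the larger estimate.

The first hypothesis handles the case $\mathrm{Inf}(F)\le I$, and is a thresholded form of the low-degree algorithm [13]. In this case the Fourier weight above degree $100I$ is at most $0.01$. For a suitable $\rho=2^{-O(I\log I)}\le\frac12$, the coefficients of magnitude at most $\rho$ have weight at most $0.02$. This is immediate if $\mathbf{Var}[F]\le0.02$, and otherwise it follows from [12].

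Estimate every coefficient of degree at most $100I$ to within $\rho/40$. Keep the estimates of magnitude at least $\rho/2$. By Parseval's identity, at most $16/\rho^2$ are kept, so their total squared error is at most $0.01$. The resulting polynomial is within squared distance $0.04$ of $F$, and its sign has accuracy at least $0.96$. Since $\mathrm{Inf}(F)\le B$ always holds, this also proves the last claim.

The second hypothesis handles the case $\mathrm{Inf}(F)>I$. Let $\Lambda=n^{-1/2}\sum_i(2x_i-1)$, so that $\langle F,\Lambda\rangle>I/\sqrt n$. Let $\Lambda_T$ be $\Lambda$ clipped to $[-T,T]$.

The function $\Lambda-\Lambda_T$ is symmetric and has mean zero. By Hoeffding's inequality, its $L_2$ norm is at most $2e^{-T^2/4}$. Projecting $F$ onto the symmetric functions of mean zero gives
$$|\langle F,\Lambda-\Lambda_T\rangle|\le2e^{-T^2/4}\Bigg(\sum_{i=1}^n\binom ni^{-1}\Big(\sum_{|S|=i}\hat F(S)\Big)^2\Bigg)^{1/2}.$$
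By [18], the $i$th summand is at most $(B^2i/n)^i$. So the summands with $i\le\lceil B\log n\rceil$ total $O(B^2/n)$. By Cauchy–Schwarz and the tail bound of [18], the rest total at most $2/n$.

The right side is therefore at most $1/\sqrt n$ for some $T=O(\sqrt{\log\log n})$. The hypothesis $(1+\Lambda_T/T)/2$ then has advantage at least $(I-1)/(2T\sqrt n)$. □

Suppose $\log n\le q\le\mathrm{polylog}(n)$, and take $I=\Theta(q/\log q)$. Then quasipolynomially many queries of tolerance $2^{-q}$ give advantage
$$\Omega\!\left(\frac q{\sqrt n\,(\log\log n)^{3/2}}\right).$$
For such a budget and $q\le c\log^{d-1}n$, Theorem 5.1 bounds the advantage by $O(q\log\log n/\sqrt n)$. This is the tradeoff stated in the introduction.

Finally, depth 3 is the least depth at which exponentially many queries of inverse-polynomial tolerance can be needed. This follows from an SQ version of Verbeurgt's algorithm [20].

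**Proposition 6.2** *Monotone formulas of depth 2 and size $s\ge2$ can be learned to accuracy $0.99$ with $n^{O(\log s)}$ queries of tolerance $\tau=1/(800s)$.*

**Proof:** By duality it suffices to treat DNFs. For every monotone term $T$ of width at most $\lceil\log(200s)\rceil$, query $\Pr[T=1,f=0]$. Keep $T$ if the answer is at most $\tau$. Among the ORs of at most $s$ kept terms, output one, $H$, of largest mean.

We have $\Pr[H=1,f=0]\le2s\tau$. Every term of $f$ within the width bound is kept, so $\mathbf E[H]\ge\mathbf E[f]-1/200$. The error is therefore
$$2\Pr[H=1,f=0]+\mathbf E[f]-\mathbf E[H]\le0.01.\qquad\square$$
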